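\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}

\title{Chaotic limit and threshold dependence of a large discrete-time batch-service vacation queue with steep affine mean service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a batch-service system one expects a higher service threshold to produce larger batches. We examine this expectation for the discrete-time $Geo^X/G_n^{(a,b)}/1$ vacation queue when the thresholds are multiplied by $N$, the service and vacation times are $N$-fold sums, and $N\to\infty$. We assume stability, finite second moments, fewer than $b-a$ expected arrivals per vacation, and a mean number of arrivals per service that is affine in the batch size with slope $\theta>1$. Under multiple vacation, the scaled batch sizes converge to a chaotic orbit of a linear mod one transformation with Parry's invariant density. From this we obtain the limiting joint distribution of queue length and server content at departure and arbitrary epochs. If moreover $\theta>3$ and $\theta$ is not an algebraic integer, the limiting mean batch size and mean waiting time are almost nowhere differentiable in the threshold, and so are monotone on no interval. Under single vacation, the batch size concentrates at the threshold whenever a smallest service and one vacation bring fewer than $a$ customers on average.
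\end{abstract}

\section{Introduction}
Batch-service queues describe packet aggregation, transport, group testing and machine-learning inference. Under the general bulk service rule of Neuts \cite{neuts}, the server takes at least $a$ and at most $b$ customers at a time. The threshold $a$ is the main design parameter, and its choice has been studied since Deb and Serfozo \cite{deb}. In vacation models, the server turns to other work while the queue is below the threshold.

When the service time depends on the batch size, the queue length and the server content have to be studied together; see Claeys et al.\ \cite{claeys}, Nandy and Pradhan \cite{nandy}, and Verma and Pradhan \cite{verma}. Pradhan and Nandy \cite{source} treated the $Geo^X/G_n^{(a,b)}/1$ queue with single and multiple vacation through the roots of a characteristic equation. Inoue \cite{inoue} and Takine \cite{takine} analyzed affine mean service times with $a=1$ and unlimited batches. Janssen et al.\ \cite{janssen} studied large bulk-service systems with a fixed service period.

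Let $\theta$ be the mean number of additional arrivals caused by adding one customer to a batch. With unlimited batches, stability forces $\theta<1$. With finite $b$ it does not, and the first numerical example of \cite{source} is a stable queue with $\theta=77/64$. In such a queue every service magnifies a difference in batch size, while repeated vacations keep returning the queue to a level just above $a$. This suggests the following question. \emph{When $\theta>1$, what is the server content distribution of a large system, and how does it respond to the threshold?} We have not found this question in the literature.

We answer it for affine mean service times, under the scaling and the assumptions (A1)--(A2) of Section \ref{MD}. Under multiple vacation the scaled server content obeys no law of large numbers. It has an explicit limiting density, although in the limit each batch size determines the next (Theorem \ref{main}). If $\theta>3$ is not an algebraic integer, the limiting mean batch size and waiting time are monotone on no interval of thresholds. In the $N$th system their numbers of local minima then tend to infinity (Theorem \ref{rough}).

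Chaos is known in deterministic queueing models (Feichtinger et al.\ \cite{feich}), and interval maps govern certain overloaded polling systems (MacPhee et al.\ \cite{macphee}). Here the object is the steady state of a stable stochastic queue, so we must decide which invariant measure of a chaotic map is selected by vanishing noise. The closest results are those of Blank and Keller \cite{blank}, who also show that noise can trap the process near a periodic turning point. Their perturbations have bounded jumps and act regularly on densities of bounded variation. Ours are lattice-valued, unbounded and dependent on the branch of the map. We use instead the entropy approach to zero-noise limits of Kifer \cite{kifer} and Cowieson and Young \cite{cy}, with an escape argument modeled on the random walk condition of \cite{blank}. No parameter value has to be excluded under multiple vacation.

Irregular parameter dependence for linear mod one maps was observed by Groeneveld and Klages \cite{gk}, and Keller et al.\ \cite{khk} proved upper bounds on the modulus of continuity. For transversal families of piecewise expanding unimodal maps, de Lima and Smania \cite{lima} proved failure of Lipschitz dependence. Our family has two critical orbits whose contributions can cancel. The non-differentiability result that we need for it (Lemma \ref{nondiff}) appears to be new.

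Section \ref{PA} describes an application, Section \ref{MD} the model and Section \ref{SE} its governing equations. Sections \ref{JDD} and \ref{JDA} give the limits at departure and arbitrary epochs. Section \ref{PM} treats the performance measures, and Section \ref{NR} gives numerical examples.

\section{Practical application of the queueing system}\label{PA}
Consider a transmitter that aggregates packets into frames and sleeps when too few are waiting. If long frames need disproportionately many retransmissions, the transmission time per packet grows with the frame size. The marginal time of one packet may then exceed the mean time between packet arrivals although the link is stable. This is the case $\theta>1$. Our scaling represents large frames, with transmission and sleep periods of small relative variability. Theorem \ref{rough} shows that tuning the threshold of such a device by local search can stop at many different values.

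\section{Model description}\label{MD}
We use the model of \cite{source} with a scale parameter $N$.
\begin{itemize}
\item \emph{Arrival process:} Time is slotted, with late arrivals and delayed access. In each slot a group arrives with probability $\lambda\in(0,1)$. Group sizes are positive integers with mean $\bar g$ and finite variance. We put $\Lambda=\lambda\bar g$.

\item \emph{Batch-service rule:} Fix real numbers $0<a_0\le a<b$. The $N$th system uses the $(a_N,b_N)$ rule, where $a_N=\lceil aN\rceil$ and $b_N=\lfloor bN\rfloor$.

\item \emph{Service process:} Let $S_y$, $a_0\le y\le b$, be positive integer random variables whose laws and finite second moments are continuous in $y$, with
\[
\Lambda\,E S_y=\kappa+\theta y .
\]
The service time of a batch of size $r$ is the sum of $N$ independent copies of $S_{r/N}$.

\item \emph{Vacation process:} A vacation is the sum of $N$ independent copies of a positive integer random variable $V$ of finite variance. We put $w=\Lambda\,EV$. A vacation begins when a service leaves fewer than $a_N$ customers. Under \emph{multiple vacation}, vacations are repeated until one ends with at least $a_N$ customers present. Under \emph{single vacation}, the server takes one vacation and then stays dormant, if necessary, until $a_N$ are present. Arrivals and durations are sampled independently.

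\item \emph{Standing assumptions:}
\[
\text{(A1)}\quad \theta>1\ \text{ and }\ \kappa+\theta b<b,\qquad\qquad \text{(A2)}\quad a+w<b .
\]
\end{itemize}
For $N=1$ and integers $a,b$ this is the queue of \cite{source}, and $\kappa+\theta b<b$ is its stability condition. We shall use the constants
\[
c=\frac{a-\kappa-\theta a}{w},\qquad \Delta=\frac{b-\kappa-\theta b}{w}.
\]
The assumptions give $\Delta>0$, $\kappa<0$ and $c>\theta-1$. Throughout, $N$ is sufficiently large, $\ep=N^{-1/2}$, and $C$ denotes constants independent of $N$.

\section{Governing system equations}\label{SE}
For the $k$th service we define:
\begin{itemize}
\item $Y_k\equiv$ number of customers present when it starts,
\item $B_k=\min(Y_k,b_N)\equiv$ server content,
\item $M_k\equiv$ number of vacations between it and the next service,
\item $U_k=(Y_k/N-a)/w\ge0$, and $\F_k\equiv$ history up to its start.
\end{itemize}
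Write the number of arrivals during this service as $\kappa N+\theta B_k+w\sqrt N\zeta_{k,0}$. Write the number during the $j$th potential vacation after it as $wN+w\sqrt N\zeta_{k,j}$. Given $\F_k$, the $\zeta_{k,j}$ are independent and centered, with bounded variances. We include all of them in $\F_{k+1}$.

Let $v(y)$ and $v_V$ be the variances of the numbers of arrivals during $S_y$ and $V$. They are positive because $\lambda<1$. The continuity assumptions make the squared numbers of arrivals during the $S_y$ uniformly integrable. By Lindeberg's theorem, $w\zeta_{k,0}$ is asymptotically normal with variance $v(y)$ along any states with $B_k/N\to y$. Likewise $w\zeta_{k,j}$, $j\ge1$, is asymptotically normal with variance $v_V$.

Put $\ell_N=(b_N/N-a)/w$, which tends to $(b-a)/w>1$, and
\[
f_N(u)=\theta u-c-(\theta-1)(u-\ell_N)^+ .
\]
Then $-c\le f_N(u)\le u-\Delta$ for $u\ge0$. Under multiple vacation,
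\begin{equation}\label{rec}
U_{k+1}=f_N(U_k)+M_k+\ep\eta_k,\qquad \eta_k=\sum_{j=0}^{M_k}\zeta_{k,j},
\end{equation}
where $M_k$ is the least nonnegative integer that makes the right side nonnegative. The next two lemmas hold under both vacation rules.

\begin{lem}\label{step}
Given $\F_k$, the variable $M_k$ has a geometric tail bound that is uniform in $N$ and in the state. There are a constant $C_0>0$ and variables $R_k\ge\sum_{j=0}^{M_k}|\zeta_{k,j}|$ such that
\begin{equation}\label{bound}
U_{k+1}\le\max(U_k-\Delta,1)+\ep R_k,\qquad E[R_k^2\mid\F_k]\le C_0^2 .
\end{equation}
Moreover, $U_{k+1}\le1+\ep R_k$ if $M_k\ge1$, and $U_{k+1}\le\ep R_k$ if the server becomes dormant.
\end{lem}
\begin{proof}
Each vacation brings at least $wN/2$ customers with probability at least $1/2$, and $\lceil2a/w\rceil$ such vacations suffice. This gives the tail bound. For $j\ge1$, the event $\{M_k\ge j\}$ is independent of $\zeta_{k,j}$. Minkowski's inequality therefore bounds the conditional $L^2$ norm of $\sum_{j\le M_k}|\zeta_{k,j}|$.

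Let $R_k$ be this sum, plus $g^*/(w\sqrt N)$ if a dormant period occurs and is ended by a group of size $g^*$. At most $a_N$ groups arrive in that period, so $g^*$ has conditional second moment $O(N)$. If $M_k=0$, then $U_{k+1}=f_N(U_k)+\ep\zeta_{k,0}$. Otherwise the queue was below $aN$ before the last vacation, or before the last group in the dormant case. The bounds follow.
\end{proof}

\begin{lem}\label{tight}
The chain $(Y_k)$ has a unique stationary law. Under it, $E(U_0-t)^+=O(\ep)$ for every fixed $t>1$.
\end{lem}
\begin{proof}
With positive probability, nobody arrives during services and only groups of the smallest possible size arrive otherwise, one per vacation. In this way the chain enters $[a_N,b_N]$, and the next service empties the queue. Hence some state is accessible from every state.

Put $X_k=(U_k-t)^+$. Since $\min(\Delta,t-1)\ge2C_0\ep$ for large $N$, (\ref{bound}) gives $X_{k+1}\le(X_k-2C_0\ep+\ep R_k)^+$. Therefore
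\[
E[X_{k+1}^2\mid\F_k]\le X_k^2-2C_0\ep X_k+5C_0^2\ep^2 .
\]
Foster's criterion and its associated moment bound give a unique stationary law, with $EX_0\le\frac52C_0\ep$.
\end{proof}

\section{Limiting joint distribution of queue length and server content at departure epoch}\label{JDD}
Without its noise and its capacity term, (\ref{rec}) becomes the map
\[
Tu=\theta u-c \pmod 1,\qquad u\in[0,1).
\]
Put $x_k=T^k0\in[0,1)$ and $z_k=\lim_{u\uparrow1}T^ku\in(0,1]$, and define
\begin{equation}\label{parry}
h(u)=\frac1Z\sum_{k\ge0}\theta^{-k}\big(\mathbf 1\{u<z_k\}-\mathbf 1\{u<x_k\}\big),\qquad Z=\sum_{k\ge0}\theta^{-k}(z_k-x_k).
\end{equation}
We use the following results of Parry \cite{parry}, Halfin \cite{halfin} and Hofbauer \cite{hofbauer}; see also \cite[Section 3]{faller}.

\begin{quote}
For every $\theta>1$ and every $c$, we have $Z>0$, and $h$ is the density of a $T$-invariant probability measure $\mu$. Every $T$-invariant probability measure has entropy at most $\log\theta$, with equality only for $\mu$.
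\end{quote}
Note that $h(0+)=Z^{-1}\sum_k\theta^{-k}\mathbf 1\{x_k=0\}>0$.

\begin{thm}\label{main}
Assume (A1)--(A2), let the system be stationary, and let $u$ have density $h$. As $N\to\infty$:
\begin{itemize}
\item[(i)] Under multiple vacation, $(Y_k/N)_{k\ge0}$ converges in finite-dimensional distributions to $(a+wT^ku)_{k\ge0}$.
\item[(ii)] Under single vacation, $Y_0/N$ converges in distribution to $a+wu$ if $c<1$, and to $a$ if $c>1$.
\end{itemize}
In each case, let $y$ denote the limit of $Y_0/N$. The queue length and the server content at a departure epoch, divided by $N$, converge jointly in distribution to $(\kappa+\theta y,\,y)$.
\end{thm}

The map $T$ has many invariant measures. We identify the limit by showing that the sequence of vacation counts must have entropy $\log\theta$.

\subsection{Spreading of the fluctuations}
In this subsection and the next, the rule is multiple vacation. An \emph{orbit} is a sequence $u_0,u_1,\ldots$ in $[0,1]$ whose \emph{digits} $m_k=u_{k+1}-\theta u_k+c$ are integers. The digits lie in $[0,c+1]$, because $c>\theta-1$. A point $u$ has one possible successor unless $\theta u-c$ is an integer, in which case the successors are $0$ and $1$.

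For $n>L$, let $\W(u,L,n)$ be the set of words $(m_0,\ldots,m_{n-1})$ of orbits from $u$ for which $u_{L+1},\ldots,u_n$ do not include both $0$ and $1$. It has at most $2^{L+1}$ elements. Write $\mathbf M=(M_0,\ldots,M_{n-1})$ and $\hat U_k=\lfloor U_k/\ep\rfloor$.

\begin{lem}\label{spread}
For every $\delta\in(0,1)$ there are $L$ and $C_\delta\ge1$ with the following property. Let $n>L$, and let the initial states be deterministic with $U_0\to u\in[0,1]$ along some sequence $N\to\infty$. Then, with $\W=\W(u,L,n)$,
\begin{align}
\liminf P(\mathbf M\in\W)&\ge1-\delta,\label{sp1}\\
\limsup\ \max_iP(\mathbf M\in\W,\ \hat U_n=i)&\le C_\delta\theta^{-n}.\label{sp2}
\end{align}
\end{lem}
\begin{proof}
Define $\bar u_0=u$, $D_0=(U_0-u)/\ep$ and
\[
\bar u_{k+1}=\theta\bar u_k-c+M_k,\qquad D_{k+1}=\theta D_k+\eta_k .
\]
For $k\le n$, (\ref{bound}) gives $U_k\le1+o_P(1)$, and also $\ep D_k=o_P(1)$. With probability tending to one, no such $U_k$ exceeds $\min(\ell_N,1+\Delta)$, and then $U_k=\bar u_k+\ep D_k$.

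The vectors $\mathbf M$ are tight, and for bounded $\mathbf M$ the $\bar u_k$ range over a finite set independent of $N$. Hence, on an event $\Omega_N$ of probability tending to one, the preceding statements hold and $\bar u_0,\ldots,\bar u_n$ is an orbit. On $\Omega_N$, nonnegativity of $U_k$ and (\ref{bound}) give, for $1\le k\le n$,
\begin{equation}\label{sides}
\bar u_k=0\ \Longrightarrow\ D_k\ge0,\qquad\quad \bar u_k=1\ \Longrightarrow\ D_k\le R_{k-1}.
\end{equation}

Let $\sigma=\min\{k\ge0:|D_k|>K\}$ and $\Gamma=\sum_{j\ge\sigma}\theta^{\sigma-j-1}R_j$. Since $E[\Gamma;\sigma<\infty]\le C_0/(\theta-1)$, we can fix $K$ so that $P(\sigma<\infty,\Gamma>K/2)\le\delta/2$. For $k>\sigma$,
\[
|\theta^{\sigma-k}D_k-D_\sigma|\le\Gamma,\qquad \theta^{\sigma-k}R_{k-1}\le\Gamma .
\]
If $\Gamma\le K/2$, then either $D_k>R_{k-1}$ for all $k>\sigma$, or $D_k<0$ for all $k>\sigma$. By (\ref{sides}), $\mathbf M\in\W$ on $\Omega_N\cap\{\sigma\le L,\ \Gamma\le K/2\}$.

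Put $j_0=\lfloor c\rfloor+2$, and consider the event
\[
\{K<\zeta_{k,0}<K+1,\ \ 0<\zeta_{k,j}<1\text{ for }1\le j\le j_0\}
\]
and its mirror image. By the central limit theorem and compactness of $[a,b]$, each has conditional probability at least some $p>0$, uniformly in the state. On either event $M_k\le j_0$ for large $N$, because $f_N\ge-c$. Thus $\eta_k>K$ on the first and $\eta_k<-K$ on the second. Whatever the sign of $D_k$, one of them forces $|D_{k+1}|>K$. So $P(\sigma>L)\le(1-p)^L$. Choosing $L$ to make this at most $\delta/2$ proves (\ref{sp1}).

For (\ref{sp2}), fix a word $\mathbf m\in\W$ with orbit $(u_k)$, and put $v_k=(v(a+wu_k)+m_kv_V)/w^2$. Let $\eta'_k=\sum_{j=0}^{m_k}\zeta_{k,j}$ if $M_i=m_i$ for all $i<k$. Otherwise let $\eta_k'$ be a fresh centered normal variable of variance $v_k$. In the first case $B_k/N=a+wu_k+o_P(1)$. So the characteristic function of $\eta'_k$, given the past, converges in probability to that of $N(0,v_k)$. Successive conditioning shows that $\eta'_0,\ldots,\eta'_{n-1}$ converge jointly to independent normal variables.

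On $\Omega_N\cap\{\mathbf M=\mathbf m\}$, the variable $U_n/\ep$ is a deterministic number plus $\sum_k\theta^{n-1-k}\eta'_k$. The distribution function of this sum converges uniformly to that of a normal law with variance at least $\theta^{2n-2}\min_y v(y)/w^2$. Every unit interval therefore has probability at most $C\theta^{-n}+o(1)$, with $C$ independent of $n$ and $u$. Summing over $\W$ proves (\ref{sp2}).
\end{proof}

\subsection{Identification of the limit}
Let $P_N$ be the transition kernel of $(U_k)$ under multiple vacation. Call a sequence of laws $\nu_N$ \emph{nearly stationary} if
\[
\|\nu_NP_N-\nu_N\|_{TV}=O(1/N),\qquad \int(u-t)^+d\nu_N=O(\ep)\quad\text{for every }t>1 .
\]
This generality will be used for single vacation.

\begin{lem}\label{ident}
Start the chain from nearly stationary laws, along any sequence $N\to\infty$. Then $(U_k)_{k\ge0}$ converges in finite-dimensional distributions to $(T^ku)_{k\ge0}$, where $u$ has law $\mu$.
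\end{lem}
\begin{proof}
By (\ref{bound}), $E(U_k-t)^+\le C(k+1)\ep$ for each $t>1$. Together with Lemma \ref{step} and (\ref{rec}), this shows that $(U_k,M_k)_{k\ge0}$ is tight, and that every subsequential limit $(u_k,m_k)_{k\ge0}$ is a stationary random orbit with its digits. Fix such a limit. Let $H$ denote Shannon entropy.

\emph{Step 1: the digits have entropy rate at least $\log\theta$.} Fix $\delta$ and $n>L$. Any discrete variable $X$ and event $A$ satisfy
\[
H(X)\ge P(A)\log\frac{P(A)}{\max_iP(A,\,X=i)} .
\]
Apply this to $\hat U_n$ and $\{\mathbf M\in\W\}$. Lemma \ref{spread} holds along every sequence of states converging to a point of $[0,1]$, and $U_0\le1+o_P(1)$. By compactness,
\begin{equation}\label{low}
\liminf H(\hat U_n\mid U_0)\ge(1-\delta)\,n\log\theta-\log C_\delta-1 .
\end{equation}

Solving (\ref{rec}) backwards gives
\[
U_0=\theta^{-n}U_n+\sum_{k<n}\theta^{-k-1}\big(c-M_k-\ep\eta_k+(\theta-1)(U_k-\ell_N)^+\big).
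\]
So $\hat U_0$ differs from a function of $(\hat U_n,\mathbf M)$ by an integer variable whose absolute mean is bounded uniformly in $n$ and $N$. Such variables have bounded entropy. Hence
\begin{equation}\label{up}
H(\hat U_0\mid\hat U_n)\le H(\mathbf M)+C_1,
\end{equation}
with $C_1$ independent of $n$ and $N$.

We can couple $\hat U_n$ with a copy of $\hat U_0$ so that they differ with probability $q=O(1/N)$. A nonnegative integer variable of mean $x$ has entropy at most $1+\log(1+x)$, and $E\hat U_n=O(\sqrt N)$. Thus, for large $N$,
\[
H(\hat U_n)\le H(\hat U_0)+\log2+q\big(1+\log(1+E\hat U_n/q)\big)\le H(\hat U_0)+1 .
\]
It follows that
\[
H(\hat U_n\mid U_0)\le H(\hat U_n\mid\hat U_0)\le H(\hat U_0\mid\hat U_n)+1 .
\]
The geometric tails give $H(\mathbf M)\to H(m_0,\ldots,m_{n-1})$. Combine (\ref{low}) and (\ref{up}), divide by $n$, and let $n\to\infty$ and then $\delta\to0$.

\emph{Step 2: almost surely, $(u_k)$ does not visit both $0$ and $1$ infinitely often.} For fixed $n>L$, only finitely many points $u$ start an orbit that meets $\{0,1\}$ by time $n$. For each of them, let $r_N\downarrow0$ so slowly that $P(|U_0-u|\le r_N)\to P(u_0=u)$, and that the same holds jointly with each word of $\W(u,L,n)$. Then (\ref{sp1}) gives
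\[
P\big(u_0=u,\ (m_0,\ldots,m_{n-1})\notin\W(u,L,n)\big)\le\delta P(u_0=u).
\]
Sum over $u$ and let $n\to\infty$. Both $0$ and $1$ occur after time $L$ with probability at most $\delta$, and $\delta$ is arbitrary.

\emph{Step 3.} Let $A$ be the shift-invariant event that $(u_k)$ visits $\{0,1\}$ infinitely often. By Step 2, on $A$ the orbit eventually avoids one endpoint, so that its successors are forced, and it keeps returning to the other. Its digits are therefore eventually periodic. A stationary process on a finite alphabet that is carried by countably many sequences has entropy rate zero.

Off $A$, Poincar\'e recurrence shows that the orbit almost surely never meets $\{0,1\}$. There $u_{k+1}=Tu_k$ and $m_k=-\lfloor\theta u_k-c\rfloor$. So the conditional law $\nu$ of $u_0$ is $T$-invariant, and the digits have entropy rate at most the entropy $h_\nu(T)\le\log\theta$. Since the entropy rate is affine, Step 1 gives $\log\theta\le P(A^c)\,h_\nu(T)$. Hence $P(A)=0$ and $h_\nu(T)=\log\theta$, so $\nu=\mu$.
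\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Lemmas \ref{tight} and \ref{ident}.

For (ii), note that the two rules can be coupled to make the same transition unless the single-vacation server becomes dormant. If $c<1$, dormancy requires $\ep(\zeta_{k,0}+\zeta_{k,1})<c-1$, which has probability $O(1/N)$ by Chebyshev's inequality. The stationary laws are then nearly stationary for $P_N$, and Lemma \ref{ident} applies.

Let $c>1$ and $r=(c-1)/(2\theta)$. If $U_0\le r$, then $f_N(U_0)+1\le-(c-1)/2$. So, with probability $1-O(1/N)$, the server becomes dormant and $U_1\le\ep R_0\le r$. By stationarity,
\[
P(U_0>r,\ U_1\le r)=P(U_0\le r,\ U_1>r)=O(1/N).
\]
Also $P(\text{dormancy},\,U_1>r)\le P(\ep R_0>r)=O(1/N)$. Hence $P(\text{dormancy},\,U_0>r)=O(1/N)$.

Suppose that $P(U_0>r)$ stays bounded away from zero along a subsequence. These estimates and Lemma \ref{tight} show that the laws of $U_0$ given $U_0>r$ are nearly stationary for $P_N$. Lemma \ref{ident} then gives $\mu([0,r))=0$, contradicting $h(0+)>0$. Thus $P(U_0\le r)\to1$, and consequently $U_1\to0$ in probability.

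Finally, $P(B_0=Y_0)\to1$, and the queue left by the service is $Y_0-B_0+\kappa N+\theta B_0+O_P(\sqrt N)$.
\end{proof}

\begin{remark}
The limit depends on the group size, service and vacation laws only through their means. In case (i), the limiting vacation counts have entropy rate exactly $\log\theta$.
\end{remark}

\section{Limiting joint distribution of queue length and server content at arbitrary epoch}\label{JDA}
Let $(N_q,N_s)$ have the long-run distribution, over slots, of the queue length and the server content. We set $N_s=0$ when the server is not busy.

\begin{thm}\label{arb}
In each case of Theorem \ref{main}, and for every bounded continuous $g$,
\[
E\,g\Big(\frac{N_q}N,\frac{N_s}N\Big)\longrightarrow\frac1{Ey}\,E\left[\int_0^{\kappa+\theta y}g(x,y)\,dx+\int_{\kappa+\theta y}^{y}g(x,0)\,dx\right].
\]
The same holds for $g(x,s)=x$.
\end{thm}
\begin{proof}
Let $\tau$ be the number of slots between two consecutive service starts in the stationary chain. Let $A_i$ be the number of arrivals in the first $i$ of them. The left side is the expected sum of $g$ over these slots, divided by $E\tau$. The queue length after $i<\tau$ slots is $Y_0-B_0+A_i$, and $A_\tau=Y_1-(Y_0-B_0)$.

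Lemma \ref{step} gives $A_\tau/N\le C(1+\ep R_0)$. The time $\tau$ is a stopping time for the arrivals once the durations are given. Wald's identities and Doob's inequality yield
\[
E[\tau\mid Y_0]\le CN,\qquad E\max_{i\le\tau}(A_i-\Lambda i)^2=O(N).
\]
So $(A_\tau/N)^2$ and $(\tau/N)^2$ are uniformly integrable, and $\Lambda\tau/N=Y_1/N+o_P(1)$. The service time, multiplied by $\Lambda/N$, is $\kappa+\theta Y_0/N+o_P(1)$. Hence $\Lambda/N$ times the sum of $g$ equals
\[
\int_0^{\kappa+\theta Y_0/N}g(x,Y_0/N)\,dx+\int_{\kappa+\theta Y_0/N}^{Y_1/N}g(x,0)\,dx+o_P(1).
\]
Take expectations, and use the fact that $Y_1$ and $Y_0$ have the same law.

For $g(x,s)=x$, Lemma \ref{tight} gives $E[(Y_0-B_0)\tau]=O(N^{3/2})$. Also $N^{-2}\sum_{i<\tau}A_i\le N^{-2}\tau A_\tau$ is uniformly integrable. So the same passage to the limit is valid.
\end{proof}

\section{Performance measures and their dependence on the threshold}\label{PM}
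In each case of Theorem \ref{main}, the performance measures have the following limits:
\begin{itemize}
\item the mean batch size satisfies $EB_0/N\to Ey$,
\item the probability that the server is busy satisfies $P_{busy}\to\theta+\kappa/Ey$,
\item the mean queue length satisfies $L_q/N\to Ey^2/(2Ey)$,
\item the mean waiting time $W_q=L_q/\Lambda$ satisfies $W_q/N\to Ey^2/(2\Lambda Ey)$.
\end{itemize}
We now let $a$ vary over $(a_0,b-w)$, keeping all other data fixed. If $\theta\ge2$, then $c>1$. Under single vacation we then have $y=a$, and all four limits are smooth and increasing in $a$. Multiple vacation behaves differently.

\begin{thm}\label{rough}
Assume (A1) and multiple vacation. Suppose that $\theta>3$ is not an algebraic integer; for instance, $\theta$ may be any non-integer rational number above $3$.
\begin{itemize}
\item[(i)] At almost every $a\in(a_0,b-w)$, none of the four limits has a finite derivative. In particular, none is monotone on any subinterval.
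\item[(ii)] Let $a_0\le a'<a''\le b-w$. Regard each of the four measures in the $N$th system as a function of the integer threshold in $(a'N,a''N)$. Its number of local minima tends to infinity with $N$.
\end{itemize}
\end{thm}

We use the parameter $\alpha=-c=(\kappa+(\theta-1)a)/w$, and write $T_\alpha$, $\mu_\alpha$, $x_k(\alpha)$ and $z_k(\alpha)$. The hypotheses on $\theta$ are in force for the rest of this section, up to the final remark.

\subsection{Parameter cylinders}
Fix a bounded open interval of values of $\alpha$. For $n\ge1$, an \emph{$n$-cylinder} is a component of the subset on which $x_k,z_k\in(0,1)$ for $1\le k\le n$. An $n$-cylinder is cut into $(n+1)$-cylinders, its children, at the points where $\theta x_n+\alpha$ or $\theta z_n+\alpha$ is an integer.

On an $n$-cylinder and for $1\le k\le n$, both $x_k$ and $z_k$ are affine in $\alpha$ with slope
\[
s_k=\frac{\theta^k-1}{\theta-1}\in[\theta^{k-1},\theta^k/2].
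\]
So $d_k=z_k-x_k$ is constant there. Since $d_0=1$ and $d_{k+1}-\theta d_k\in\mathbb Z$, the number $d_k$ is a monic integer polynomial in $\theta$. Hence $d_k\ne0$. This is the usual obstruction to matching of the two orbits; compare \cite{bck}.

The \emph{width} of an $n$-cylinder $J$ is the length $s_n|J|$ of $x_n(J)$. It is at most $1-|d_n|$. We call $J$ \emph{wide} if its width is at least $1/3$.

\begin{lem}\label{cyl}
There is $\gamma>0$ such that almost every $\alpha$ lies, for infinitely many $n$, in a wide $n$-cylinder with $\operatorname{dist}(\theta d_n,\mathbb Z)\ge\gamma$.
\end{lem}
\begin{proof}
We first record two facts.

\emph{(a) Narrow cylinders are rare.} A $k$-cylinder $J'$ has at most $3+\theta^{k+1}|J'|$ children. So an $n$-cylinder $J$ contains at most $3^{k-n}+\theta^{k+1}|J|/(\theta-3)$ cylinders of order $k\ge n$. Each one of width at most $\omega$ has length at most $\omega\theta^{1-k}$. Put $Q=3\theta+\theta^2/(\theta-3)$. Then the $k$-cylinders of width at most $\omega$ cover at most the fraction $Q\omega$ of $J$. This holds for all large $k$, and for all $k\ge n$ if $J$ is wide.

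\emph{(b) Widths can be made to grow.} A cylinder of width $\omega$ has a child of width at least $\min(\theta\omega,1)/3$. Indeed, an open subinterval on which $\theta x_n+\alpha$ varies by at most $1$ is cut at most twice. Put $\omega_0=1/(4Q)<1/3$. Since $\theta>3$, there is $j$ such that every cylinder of width at least $\omega_0$ has a wide descendant $j$ generations later, with all intermediate widths at least $\omega_0$. This descendant occupies at least the fraction $\theta^{-j-1}/3$ of the cylinder. Also, every wide cylinder has a wide child, which occupies at least the fraction $\theta^{-2}/3$ of it.

Choose $\gamma>0$ with $\theta^{j+2}\gamma<\omega_0$, and call the cylinders in the statement \emph{good}. We claim that good cylinders of arbitrarily high order cover a fixed positive fraction of every cylinder. By (a) and (b), this is true of wide cylinders. If a wide cylinder is not good, its wide child has $|d|\le2/3$ and $\operatorname{dist}(d,\mathbb Z)<\gamma$, and so $|d|<\gamma$. It therefore suffices to cover a fixed fraction of a wide $n$-cylinder $J$ with $0<|d_n|<\gamma$.

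Let $m$ be the first index with $\theta^{m-n}|d_n|\ge\gamma$. Suppose that $k\in(n,m]$ is the first index at which $d_k\ne\theta^{k-n}d_n$. Then $|d_k|\ge1-\theta^{k-n}|d_n|$, so the $k$-cylinder has width at most $\theta^{k-n}|d_n|$. By (a), all such cylinders together cover at most the fraction
\[
Q\sum_{k=n+1}^m\theta^{k-n}|d_n|\le Q\theta^2\gamma<\tfrac14
\]
of $J$. The $m$-cylinders of width below $\omega_0$ cover at most another quarter. So at least half of $J$ consists of $m$-cylinders of width at least $\omega_0$ with $\gamma\le|d_m|<\theta\gamma$.

Apply (b) to each of them. Along the resulting line of descendants, $d$ is multiplied by exactly $\theta$ at each step, since otherwise the width would fall below $\omega_0$. The last descendant is wide and has $\gamma\le|\theta d|<1/3$, so it is good. This proves the claim.

The cylinder partitions are nested, omit only finitely many points, and have mesh tending to zero. By the martingale convergence theorem, the union of the good cylinders of order at least $n$ has full measure for every $n$.
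\end{proof}

\subsection{Non-differentiability}
\begin{lem}\label{nondiff}
Let $\alpha_*$ be as in Lemma \ref{cyl}, and let $\varphi$ be a nonconstant polynomial. Then $F(\alpha)=\int\varphi\,d\mu_\alpha$ is continuous at $\alpha_*$ but has no finite derivative there.
\end{lem}
\begin{proof}
The point $\alpha_*$ lies in a cylinder of every order. So all $x_k$ and $z_k$, and hence $Z$ and $F$, are continuous at $\alpha_*$.

Suppose that $F$ has a finite derivative there. By subtracting a constant from $\varphi$, assume that $F(\alpha_*)=0$. Let $\Phi$ be a primitive of $\varphi$. By (\ref{parry}),
\[
\Psi(\alpha):=\sum_{k\ge0}\theta^{-k}\big(\Phi(z_k)-\Phi(x_k)\big)=Z(\alpha)F(\alpha).
\]
Thus $\Psi$ vanishes at $\alpha_*$ and is differentiable there.

Consider the Takagi-type function $G_\alpha(u)=\sum_{k\ge0}\theta^{-k}\Phi(T_\alpha^ku)$ on $[0,1)$, extended with period $1$. It is bounded and right-continuous with left limits, and
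\begin{equation}\label{takagi}
G_\alpha(u)=\Phi(u)+\theta^{-1}G_\alpha(\theta u+\alpha),\qquad 0\le u<1 .
\end{equation}
Put $G=G_{\alpha_*}$. Since $G(1-)-G(0)=\Psi(\alpha_*)=0$, it has no jump at the integers. By (\ref{takagi}), every other jump is $\theta^{-1}$ times another jump. Hence $G$ is continuous. Subtracting two instances of (\ref{takagi}) gives
\[
(\theta-1)\sup|G_\alpha-G|\le\sup_u|G(u+\alpha-\alpha_*)-G(u)| .
\]
So $G_\alpha\to G$ uniformly as $\alpha\to\alpha_*$.

Write $G^{[t]}(x)=G(x+t)-G(x)$. Let $n\to\infty$ through the orders of the good cylinders $J_n$ that contain $\alpha_*$. Uniformly on $J_n$,
\[
\theta^n\Psi(\alpha)=\sum_{k<n}\theta^{n-k}\big(\Phi(z_k)-\Phi(x_k)\big)+G^{[d_n]}(x_n)+o(1).
\]
Use $x=x_n(\alpha)$ as the variable. The sum is a polynomial in $x$ of degree at most $\deg\Phi$. Since $|J_n|=O(\theta^{-n})$, differentiability makes the left side an affine function of $x$ up to $o(1)$. So on $x_n(J_n)$ the function $G^{[d_n]}$ is within $o(1)$ of a polynomial of bounded degree.

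Pass to a subsequence along which $d_n$ and the intervals $x_n(J_n)$ converge. We obtain a number $d$ with $\theta d\notin\mathbb Z$ and an open interval $I$ of length at least $1/3$, such that $I$ and $I+d$ lie in $(0,1)$ and $G^{[d]}$ is a polynomial on $I$.

Whenever $x$ and $x+t$ lie in $(0,1)$, (\ref{takagi}) gives
\begin{equation}\label{diff}
G^{[\theta t]}(\theta x+\alpha_*)=\theta\big(G^{[t]}(x)-\Phi(x+t)+\Phi(x)\big).
\end{equation}
A function of period $1$ that is a polynomial on an interval longer than $1$ is constant. Taking $t=d$ and using $\theta/3>1$, we see that $G^{[\theta d]}$ is constant.

Now choose $t\equiv\theta d\pmod1$ with $0<|t|\le1/2$. Then $G^{[t]}$ is constant, and (\ref{diff}) holds for $x$ in an interval of length at least $1/2$. So $G^{[\theta t]}$ is a polynomial on an interval longer than $1$, and is constant too. By (\ref{diff}), the polynomial $\Phi(x+t)-\Phi(x)$ is constant. This is impossible, because $t\ne0$ and $\deg\Phi\ge2$.
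\end{proof}

\begin{proof}[Proof of Theorem \ref{rough}]
Let $a_*$ correspond to a parameter $\alpha_*$ as in Lemma \ref{cyl}. By Lemma \ref{nondiff}, $Ey=a+w\int u\,d\mu_\alpha$ is continuous but not differentiable at $a_*$. The same holds for $\theta+\kappa/Ey$, since $\kappa\ne0$.

Suppose that $\psi(a)=Ey^2/Ey$ is differentiable at $a_*$, and put
\[
\varphi(u)=(a_*+wu)^2-\psi(a_*)(a_*+wu).
\]
Then
\[
\int\varphi\,d\mu_\alpha=\big(\psi(a)-\psi(a_*)\big)Ey-(a-a_*)\big(2Ey-a+a_*-\psi(a_*)\big).
\]
The right side is differentiable at $a_*$, by continuity of $Ey$. This contradicts Lemma \ref{nondiff}. Since monotone functions are differentiable almost everywhere, (i) follows.

For (ii), take $2k$ disjoint subintervals of $(a',a'')$ in increasing order. By (i), we can choose two points in each, so that the limit strictly decreases between them in the odd subintervals and strictly increases in the even ones. For large $N$, these finitely many inequalities hold in the $N$th system at the thresholds $\lceil aN\rceil$. Each descent and the following ascent enclose a local minimum, so there are at least $k$ of them.
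\end{proof}

\begin{remark}
Some arithmetic condition on $\theta$ is necessary. If $\theta$ is an integer, $\mu_\alpha$ is Lebesgue measure for every $\alpha$. Then $y$ is uniform on $[a,a+w]$, and all four limits are smooth.
\end{remark}

\section{Numerical illustration}\label{NR}
\textbf{Example 1:} The first example of \cite{source} has $a=8$, $b=15$, $\lambda=0.055$, $\bar g=2.5$, $EV=2.5$ and mean service times $8.75(r-7)$. We extend its phase type family to real $y$ by using the parameter $0.2/(y-7)$. Then
\[
\theta=\tfrac{77}{64},\qquad w=\tfrac{11}{32},\qquad c=\tfrac{435}{22},\qquad \kappa+\theta b=9.625,
\]
so (A1)--(A2) hold. Under single vacation, the scaled batch size tends to $8$ and $L_q/N\to4$. Under multiple vacation it tends to $8+\frac{11}{32}u$, where $u$ has the density (\ref{parry}) of the map $u\mapsto\frac{77}{64}u+\frac5{22}\pmod1$. The first orbit points are
\[
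x_1,\ldots,x_4\approx0.227,\ 0.501,\ 0.830,\ 0.225,\qquad z_1,\ldots,z_4\approx0.430,\ 0.745,\ 0.124,\ 0.376 .
\]
Theorem \ref{rough} does not apply to this example, since $\theta<3$.

\medskip\noindent
\textbf{Example 2:} Keep the same group size, service and vacation laws, but take $\lambda=0.16$ and $b=9.5$. Then $\theta=7/2$, $\kappa=-24.5$ and $w=1$, and Theorem \ref{rough} applies for $8<a<8.5$. Table \ref{tb} gives values obtained from the first ten terms of (\ref{parry}). Raising the threshold from $8.05N$ to $8.06N$ lowers both the mean batch size and the mean queue length in a large system.

\begin{table}[h]
\centering
\caption{Limiting performance measures in Example 2}\label{tb}
\begin{tabular}{|l|c|c|c|c|}\hline
$a$&8.04&8.05&8.06&8.08\\\hline
$\lim EB_0/N$, multiple vacation&8.571&8.578&8.573&8.585\\
$\lim L_q/N$, multiple vacation&4.291&4.295&4.292&4.296\\
$\lim L_q/N$, single vacation&4.020&4.025&4.030&4.040\\\hline
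\end{tabular}
\end{table}

\section{Conclusion}
Under (A1)--(A2), a large $Geo^X/G_n^{(a,b)}/1$ queue with affine mean service times and multiple vacation has a chaotic steady state, whose joint queue length and server content distribution is explicit. When $c>1$, the single vacation rule removes the chaos. When $\theta>3$ is not an algebraic integer, the limiting performance measures under multiple vacation are nowhere monotone in the threshold. We have not treated $\theta\le1$, $a+w\ge b$, single vacation with $c=1$, or rates of convergence. We also leave open the threshold dependence under multiple vacation for non-integer $\theta<3$ and for irrational algebraic integers.

\end{document}
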